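# A Tight Trade-off between Storage and Function Evaluations for a Variant of the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Katoh, Ibaraki and Mine studied the problem

$$\text{maximize } \sum_{i=1}^n x_i \text{ subject to } \sum_{i=1}^n f_i(x_i)\le R,\quad x_i\in\{0,1,2,\dots\},$$

with nondecreasing convex $f_i$. Their nested binary search has a cost containing the factor $(\log\bar N)^2$, where $\bar N$ is a given upper bound on the optimal value. We determine how far this factor can be reduced with $S$ bits of working storage. Fix $0<\varepsilon<1$, let $n$ be large and $\bar N\ge n^2$, and let the $f_i$ take integer values between $0$ and $\bar N^7$ on $\{0,\dots,\bar N\}$. For randomized algorithms with bounded error, the number of function evaluations that is necessary and sufficient is $\Theta(n(\log\bar N)^2/\log S)$ if $C\log\bar N\le S\le(1-\varepsilon)n\log\bar N$, where $C$ is an absolute constant. It is $\Theta(n\log\bar N)$ if $S\ge(1+\varepsilon)n\log\bar N$. The lower bounds allow adaptive evaluations and arbitrary computation between them. They also hold for the classical resource allocation problem.

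## 1. Introduction

Two forms of the convex resource allocation problem are

$$\text{(1.1)}\qquad P:\ \text{minimize } \sum_{i=1}^n f_i(x_i)\ \text{ subject to } \sum_{i=1}^n x_i=N,$$

$$\text{(1.2)}\qquad Q:\ \text{maximize } \sum_{i=1}^n x_i\ \text{ subject to } \sum_{i=1}^n f_i(x_i)\le R.$$

The variables are nonnegative integers, and the $f_i$ are nondecreasing convex functions accessed by evaluation. Katoh, Ibaraki and Mine [10] gave three algorithms for $Q$. Their Algorithm 2 searches for a Lagrange multiplier and, for each trial value, finds every $x_i$ by a new binary search. Given a bound $\bar N$ on the optimal value $N^*$, it takes $O(n^2(\log\bar N)^2)$ time. They note that the method of Galil and Megiddo [7] lowers this to $O(n(\log\bar N)^2)$.

For $P$ with $N\ge 2n$, Frederickson and Johnson [6] later obtained $O(n\log(N/n))$ time, which is optimal for comparison algorithms. See also Hochbaum [8] and Kaplan, Kozma, Zamir and Zwick [9]. These faster methods remember a position in each of the $n$ functions. Algorithm 2 of [10], in contrast, can be run while storing only a constant number of numbers.

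We show that the additional storage is necessary. Assume that $n$ is large, that $\bar N\ge n^2$, and that the function values are integers bounded by $\bar N^7$. Then the optimal number of evaluations for randomized algorithms is as follows (Theorem 2.1).

| Storage $S$ in bits | Evaluations |
|---|---|
| $C\log\bar N\le S\le(1-\varepsilon)n\log\bar N$ | $\Theta\big(n(\log\bar N)^2/\log S\big)$ |
| $S\ge(1+\varepsilon)n\log\bar N$ | $\Theta(n\log\bar N)$ |

Thus, with the storage of Algorithm 2, the bound $n(\log\bar N)^2$ can be improved by a factor of order $\log\log\bar N$ and no more. When $\bar N$ is superpolynomial in $n$, there is also a sharp threshold: the cost falls by the unbounded factor $\log\bar N/\log(n\log\bar N)$ as the storage passes the size of one solution vector. To our knowledge, no lower bound of order higher than $n\log\bar N$ was known for $P$ or $Q$ with such limited storage.

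The closest earlier work concerns the median of an unsorted array. Time $\Omega(n\log\log_S n)$ is needed by comparison algorithms (Chan [5]) and by algorithms whose order of access is fixed in advance (Beame, Liew and Pătraşcu [1], extending [4]). Our bounds require neither restriction. Trade-offs between storage and oracle calls are also known for general convex problems (Marsden, Sharan, Sidford and Valiant [11]; Yu and Blanchard [16]). The construction of [16], like ours, forces an inner search to be repeated in each phase of an outer one. Those instances hide random subspaces, however, and are not separable.

Several of our tools are borrowed. Nested sequences whose margins point to one subsequence come from the lower bounds for the median [1, 4]. Hiding a point by nested convex functions goes back to Nemirovski and Yudin [14]. Counting the states at the start of each period of a computation is the method of Borodin and Cook [3]. Lemma 4.3 is a form of round elimination [12, 15], and simulation by two players who exchange states is standard (see [1]).

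The new part is the instance on which these tools work together. Each function has a short informative piece at a hidden position, so that returning to it is expensive. The optimal multiplier depends symmetrically on many such pieces. This symmetry lets us choose the two players independently of the run, although the order of access is adaptive.

Sections 3 and 4 prove the lower bounds. Sections 5 and 6 give matching algorithms.

## 2. Notations and Basic Concepts

Logarithms are to base 2. We take $\bar N=2^L\ge n^2$ with $L$ an integer. An instance of $Q$ is *admissible* if

- $f_i(x)$ is an integer in $[0,\bar N^7]$ for $x=0,1,\dots,\bar N$;
- $R$ is an integer with $\sum_i f_i(0)\le R$; and
- $N^*\le\bar N$.

Any larger constant may replace the exponent 7.

An *algorithm with $S$ bits and $T$ evaluations* has a state in $\{0,1\}^S$ and a random string $\omega$ independent of the instance. In each of $T$ steps it chooses $i$ and an integer $x\in[0,\bar N]$, receives $f_i(x)$, and changes its state. The choice may be any function of the state, the step number, $R$ and $\omega$. The new state may also depend on the value received. The output is a function of the final state, $R$ and $\omega$.

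The algorithm *solves* $Q$ if it outputs $N^*$ with probability at least $2/3$ on every admissible instance. Let $T(n,\bar N,S)$ be the least $T$ for which this is possible. An algorithm that prints an optimal solution on a write-only tape can compute $N^*$ with $O(L)$ further bits, so our lower bounds cover such algorithms too.

**Theorem 2.1.** There is an absolute constant $C$ such that the following holds for every fixed $0<\varepsilon<1$, all $n\ge n_0(\varepsilon)$ and all $\bar N=2^L\ge n^2$.

(i) If $CL\le S\le(1-\varepsilon)nL$, then $T(n,\bar N,S)=\Theta(nL^2/\log S)$.

(ii) If $S\ge(1+\varepsilon)nL$, then $T(n,\bar N,S)=\Theta(nL)$.

The implied constants depend only on $\varepsilon$.

This follows from Theorems 4.5, 5.2 and 6.2. The upper bound in (i) is randomized, and we do not determine the deterministic complexity in that range.

The numbers $d_i(x)=f_i(x+1)-f_i(x)$, $0\le x<\bar N$, are called *increments*. Order them by value, breaking ties lexicographically by $(i,x)$. We use the following form of the incremental method.

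**Proposition 2.2** ([10, Section 3]). Take the longest initial segment of this order whose sum is at most $R-\sum_i f_i(0)$. Let $x_i^*$ be the number of increments of $f_i$ in it. Then $x^*$ is optimal for $Q$.

## 3. Hard Instances

We construct a random instance from integers $1\le m\le n$, $W\ge2$, $h\ge0$, $b\ge3$ and $D\ge1$. All random choices below are independent.

Let $H=mW$. Consider the complete tree of height $h$ in which each internal node $\nu$ has children $\nu\mu$, $\mu=-H,\dots,H$. For each $k=1,\dots,m$ and each node $\nu$, including the leaves, choose a *share* $t_k(\nu)$ uniformly from $\{1,\dots,W\}$. Put

$$\text{(3.1)}\qquad \mu(\nu)=\sum_{k=1}^m t_k(\nu),\qquad \nu_0=\text{root},\qquad \nu_{j+1}=\nu_j\,\mu(\nu_j)\quad(0\le j<h).$$

Let $\ell_j=2(4H+3)^j$ and $\Delta_j=W(2H+1)^{2j}$. We define integer sequences $\sigma_k(\nu)$ from the leaves upward. For a leaf, $\sigma_k(\nu)=(-t_k(\nu),t_k(\nu))$. For a node of height $j+1$, put

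$$\Gamma=(2H+1)\Delta_j,\qquad p=H+1-mt_k(\nu),\qquad p'=H+1+mt_k(\nu).$$

Then $\sigma_k(\nu)$ is the concatenation of

1. $p\ell_j$ copies of $-p'\Gamma$;
2. for $\mu=-H,\dots,H$, the sequence $\sigma_k(\nu\mu)$ with $2\mu\Delta_j$ added to every entry;
3. $p'\ell_j$ copies of $p\Gamma$.

Write $\sigma_k=\sigma_k(\nu_0)$, $\ell=\ell_h$ and $\Delta=\Delta_h$.

**Lemma 3.1.** (a) If $\nu$ has height $j$, then $\sigma_k(\nu)$ is nondecreasing, has length $\ell_j$ and sum $0$, and has entries in $[-\Delta_j,\Delta_j]$.

(b) The sum of the $m\ell/2$ smallest entries of $\sigma_1,\dots,\sigma_m$, taken together, is $c-\mu(\nu_h)$, where $c$ is a function of the shares at $\nu_0,\dots,\nu_{h-1}$.

*Proof:* Part (a) follows by induction. We have $1\le p,p'\le2H+1$ and $p+p'=2H+2$. Parts 1 and 3 have opposite sums, and the shifts in part 2 cancel. The entries from child $\mu$ lie in $[(2\mu-1)\Delta_j,(2\mu+1)\Delta_j]\subseteq[-\Gamma,\Gamma]$.

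For (b), let $\nu$ have height $j+1$ and let $\mu=\mu(\nu)$. In $\sigma_k(\nu)$, the entries from child $\mu$ are preceded by $(2H+1+\mu-mt_k(\nu))\ell_j$ entries. By (3.1), the total of these numbers over $k$ is

$$m(2H+1)\ell_j=m\ell_{j+1}/2-m\ell_j/2 .$$

All preceding entries are at most $(2\mu-1)\Delta_j$, and all following entries are at least $(2\mu+1)\Delta_j$. Hence the smaller half of the entries at $\nu$ consists of the preceding entries and the smaller half of the entries at $\nu\mu$, the latter shifted by $2\mu\Delta_j$. By (a), the sum of the preceding entries depends only on the shares at $\nu$. At a leaf $\nu$, the smaller half has sum $-\mu(\nu)$. Following the path (3.1) proves (b). □

Let $\sigma_0$ consist of $\ell/2$ copies of $-\Delta$ followed by $\ell/2$ copies of $\Delta$. Put $\Lambda=2\Delta\ell$. The *window* of $\sigma_k$ ($0\le k\le m$) is the piecewise linear function whose graph starts at $(0,0)$ and has $\ell$ segments, where

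$$\text{(3.2)}\qquad \text{an entry } \sigma \text{ of } \sigma_k \text{ gives a segment of width } 2\Delta-\sigma \text{ and rise } 1 .$$

Every window is convex, has slopes in $[1/(3\Delta),1]$, and ends at $(\Lambda,\ell)$.

Choose a uniformly random injection $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$. Variable $\pi(k)$ is called a *carrier* and receives the window of $\sigma_k$. All other variables receive the window of $\sigma_0$. Denote the window of variable $i$ by $w_i$.

Next choose *offsets* $r_i=\sum_{s=0}^{D-1}r_{is}b^s$, with digits $r_{is}$ uniform in $\{0,\dots,b-2\}$. Put $a_{is}=\Lambda b^s(\lfloor r_i/b^s\rfloor+1)$ for $0\le s\le D$. Then

$$a_{i0}=\Lambda(r_i+1),\qquad a_{iD}=\Lambda b^D,\qquad a_{i,s+1}-a_{is}=\Lambda b^s(b-1-r_{is}).$$

Define a continuous function $g_i$ as follows.

- On $[0,\Lambda r_i]$ it is zero.
- On $[\Lambda r_i,a_{i0}]$ it equals $w_i(x-\Lambda r_i)$.
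- On $[a_{is},a_{i,s+1}]$, $0\le s<D$, it is linear and rises by $\Lambda b^{2s+1}$.
- Beyond $a_{iD}$ it has slope $b^D$.

The slope on $[a_{is},a_{i,s+1}]$ lies in $(b^s,b^{s+1}]$, so $g_i$ is convex and nondecreasing. The values $g_i(a_{is})$ do not depend on any random choice. Finally, put

$$\text{(3.3)}\qquad f_i(x)=\lfloor\bar N^4g_i(x)\rfloor+x^2,\qquad R=\bar N^4n\ell/2+\bar N^2$$

for integers $x\ge0$, and interpolate $f_i$ linearly.

**Lemma 3.2.** If $n\Lambda b^D\le\bar N$, then (3.3) is an admissible instance. Its optimal value is $N^*=c'+\mu(\nu_h)$, where $c'$ is a function of the offsets and of the shares at $\nu_0,\dots,\nu_{h-1}$.

*Proof:* Let $Z$ be the sum of the $n\ell/2$ smallest entries of the sequences of all $n$ variables. By Lemma 3.1,

$$\text{(3.4)}\qquad Z=-(n-m)\Delta\ell/2+c-\mu(\nu_h).$$

First maximize $\sum_i x_i$ over real $x\ge0$ subject to $\sum_i g_i(x_i)\le n\ell/2$. It is optimal to use the parts of slope zero and the $n\ell/2$ widest window segments. This gives an integer vector $\tilde x$ of value

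$$\tilde N=\Lambda\sum_i r_i+n\Delta\ell-Z\le n\Lambda b^D\le\bar N .$$

All unused slopes are at least $1/(3\Delta)\ge1/\bar N$. Thus $\sum_i x_i\ge\tilde N+1$ implies

$$\sum_i f_i(x_i)\ge\bar N^4n\ell/2+\bar N^3-n>R.$$

On the other hand, $\tilde x$ is feasible for (3.3), because $\sum_i\tilde x_i^2\le\bar N^2$. Hence $N^*=\tilde N$, which has the stated form by (3.4).

Rounding lowers a second difference by less than 2, and the term $x^2$ raises it by 2. So $f_i$ is convex, and it is clearly nondecreasing. For $x\le\bar N$ we have $g_i(x)\le b^Dx\le\bar N^2$, whence $f_i(x)\le\bar N^7$. □

Since $x$ and $g_i(x)$ determine $f_i(x)$, we may suppose that an evaluation returns $g_i(x)$. An evaluation *opens* variable $i$ if it evaluates $g_i$ at a point of $[\Lambda r_i,\Lambda(r_i+1))$. Any other evaluation of $g_i$ has an answer determined by $r_i$.

For a node $\nu$, let $I_k(\nu)$ be the interval, closed on the left and open on the right, that lies under the segments of $g_{\pi(k)}$ coming from $\sigma_k(\nu)$. An evaluation of $g_{\pi(k)}$ at a point of $I_k(\nu)$ is said to *enter* $\nu$. The length and sum of $\sigma_k(\nu)$ are fixed by Lemma 3.1(a). Therefore

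$$\text{(3.5)}\qquad \text{changing } t_k(\nu) \text{ changes neither } I_k(\nu) \text{ nor the values of } g_{\pi(k)} \text{ outside } I_k(\nu).$$

**Lemma 3.3.** Fix the shares and $\pi$. Consider a deterministic procedure with unlimited storage that makes $q\le uD$ evaluations. Over the random offsets, it opens at least $u$ different variables with probability at most $2^{uD}(b-1)^{q-uD}$.

*Proof:* The value $g_i(x)$ is not random if $x\ge\Lambda b^D$. For smaller $x$, compare the base-$b$ digits of $\lfloor x/\Lambda\rfloor$ and $r_i$, starting from position $D-1$ and stopping at the first disagreement. A digit of $r_i$ is *exposed* when it is compared for the first time.

Suppose the disagreement is at position $s$. If the digit of $\lfloor x/\Lambda\rfloor$ is the smaller one, then $g_i(x)=0$. If it is the larger one, then $a_{is}\le x<a_{i,s+1}$, and $g_i(x)$ is determined by $r_{is},\dots,r_{i,D-1}$. If there is no disagreement, then $i$ is opened and all its digits have been exposed. In every case the exposed digits determine the answer. Consequently each newly exposed digit agrees with conditional probability at most $1/(b-1)$.

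Opening $u$ variables exposes at least $uD$ digits, and at most $q$ exposures are disagreements. So some $uD-q$ of the first $uD$ exposures are all agreements. There are at most $2^{uD}$ choices for this set, and each has probability at most $(b-1)^{q-uD}$. □

## 4. Lower Bound

Fix $0<\varepsilon<1$ and an algorithm with $S$ bits and $T$ evaluations that solves $Q$. Throughout this section $n$ is sufficiently large in terms of $\varepsilon$. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $L$ and $S$.

Let $\eta=\varepsilon/10$, and fix an integer $b\ge3$ with $(1-\eta)\log(b-1)-1\ge(1-2\eta)\log b$. Put

$$L'=L-\log n,\qquad D=\lfloor(1-\eta)L'/\log b\rfloor .$$

Then $L'\ge L/2\ge\log n$ and $D\log b\ge(1-2\eta)L'$. Lemma 3.2 applies whenever $\Lambda\le2^{\eta L'}$. By Lemma 3.3, every deterministic procedure with at most $\eta uD$ evaluations satisfies

$$\text{(4.1)}\qquad \Pr[\text{at least } u \text{ variables are opened}]\le2^{-(1-4\eta)uL'} .$$

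**Lemma 4.1.** For every $S$, we have $T>\eta nD$.

*Proof:* Take $m=n$, $W=4$ and $h=0$, so that $\Lambda=16$. Suppose $T\le\eta nD$. By (4.1), all variables are opened with probability $o(1)$.

Fix $\omega$, $\pi$ and the offsets, and reveal the single share of a carrier when it is opened. The revealed shares determine the run. If a share remains unrevealed, then by Lemma 3.2 the output is correct with conditional probability at most $1/4$. The success probability is thus at most $1/4+o(1)$, a contradiction. □

From now on let $L\le S\le(1-\varepsilon)nL$, and put

$$\text{(4.2)}\qquad m=\min\{n,S^3\},\qquad W=S^{10},\qquad h=\Big\lfloor\frac{\eta L'}{56\log S}\Big\rfloor .$$

Note that $h,D\le L\le S$ and $4H+3\le S^{14}$. If $h\ge1$, then

$$\Lambda=4W(2H+1)^{2h}(4H+3)^h\le(4H+3)^{3h+1}\le S^{56h}\le2^{\eta L'},$$

so Lemma 3.2 applies. We treat large and small storage separately.

**Lemma 4.2.** If $h\ge1$ and $n\le S^3$, then $T>h\lfloor\eta nD\rfloor$.

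*Proof:* Here every variable is a carrier. Suppose the assertion fails. After adding idle evaluations, we may divide the run into $h$ *periods* of $\lfloor\eta nD\rfloor$ evaluations each. Then $T\le S^5$.

Once $\omega$, the number of a period and its initial state are fixed, the period is a deterministic procedure. Since $h\ge1$, we have $\log n\le3\log S\le\eta L$, and so $L'\ge(1-\eta)L$. Apply (4.1) with $u=n$ to every period and every possible initial state. The probability that some period of the actual run opens all variables is at most

$$\text{(4.3)}\qquad h\,2^S\,2^{-(1-5\eta)nL}\le L\,2^{-\varepsilon nL/2}=o(1).$$

For $0\le j<h$ and $1\le k\le n$, let $E_{jk}$ be the event that some evaluation enters $\nu_{j+1}$ strictly before any evaluation of $g_{\pi(k)}$ enters $\nu_j$. This includes the case where the latter never happens.

To bound $\Pr[E_{jk}]$, fix the shares at depths less than $j$, which determine $\nu_j$. Then fix all other random choices except $t_k(\nu_j)$. By (3.5), the $W$ remaining instances produce the same run up to the first evaluation of $g_{\pi(k)}$ that enters $\nu_j$. Each earlier evaluation enters at most one child of $\nu_j$, and this child is the same in all $W$ instances. But $\nu_{j+1}$ is different in each instance. Hence $\Pr[E_{jk}]\le T/W$.

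Let $E$ be the event that the output is correct although no evaluation of $g_{\pi(1)}$ enters $\nu_h$. Varying $t_1(\nu_h)$ in the same way and using Lemma 3.2, we get $\Pr[E]\le1/W$. These events have total probability at most $(hnT+1)/W=o(1)$.

Now suppose that none of them occurs and that no period opens all variables. We claim that, for $0\le j\le h$, no evaluation in the first $j$ periods enters $\nu_j$. This is trivial for $j=0$. Assume it for some $j<h$, and choose a carrier $\pi(k)$ that is not opened in period $j+1$. No evaluation of $g_{\pi(k)}$ enters $\nu_j$ in the first $j+1$ periods. As $E_{jk}$ does not occur, no evaluation enters $\nu_{j+1}$ in those periods, which proves the claim.

Thus $\nu_h$ is never entered. Since $E$ does not occur, the output is wrong. The success probability is therefore $o(1)$, a contradiction. □

When $n>S^3$, the estimate $T/W$ may be useless. We replace it by a communication argument.

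**Lemma 4.3.** Let $k_1\ne k_2$, and fix all shares $t_k(\cdot)$ with $k\notin\{k_1,k_2\}$. Give the random shares $t_{k_1}(\cdot)$ to Alice and $t_{k_2}(\cdot)$ to Bob. Let $c$ be any function of the shares at $\nu_0,\dots,\nu_{h-1}$. Consider a deterministic protocol with at most $h$ messages of $S$ bits each, in which the messages sent so far determine the next speaker or the output. It outputs $c+\mu(\nu_h)$ with probability at most $1/W+h\sqrt{S/W}$.

*Proof:* We use induction on the height $h$, keeping $m$, $W$ and $S$ fixed. For $h=0$ the output is constant and the assertion is clear.

Let $h\ge1$. By symmetry, and by adding a dummy message if there is none, assume that Alice sends the first message $M$. Let $\tau$ and $\tau'$ be the root shares of Alice and Bob. Let $X_\mu$ denote Alice's shares in the subtree of child $\mu$ of the root.

For each value of $\tau$, the $X_\mu$ are independent, so their mutual informations with $M$ sum to at most $S$. The share $\tau'$ is independent of Alice's input, and its $W$ values select $W$ different children. Hence $X=X_{\mu(\nu_0)}$ satisfies

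$$I(M;X\mid\tau,\tau')\le S/W .$$

By Pinsker's inequality, the law of $(\tau,\tau',M,X)$ is within total variation distance $\sqrt{S/W}$ of the law in which $X$ is uniform and independent of $(\tau,\tau',M)$.

Given uniform inputs $X,Y$ on a tree of height $h-1$, the players now proceed as follows. They publicly draw $(\tau,\tau',M)$ from its true law and place $X,Y$ in the subtree of $\nu_1$. Alice draws her remaining shares from their conditional law given $(\tau,\tau',M,X)$, or arbitrarily if that law is undefined. Bob draws his remaining shares uniformly. They then continue the protocol as though $M$ had been sent.

Bob's shares other than $\tau'$ are independent of $\tau'$ and of Alice's input. The success probability therefore falls by at most $\sqrt{S/W}$. Fixing the public and private random choices in the best way gives a deterministic protocol with at most $h-1$ messages, for a problem of the same form and of height $h-1$. The induction hypothesis completes the proof. □

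**Lemma 4.4.** Suppose that $h\ge1$ and $n>S^3$. Put $u=\lfloor n/S^2\rfloor$, $q=\lfloor\eta uD\rfloor$ and $J=\lfloor hS^2/220\rfloor$. Then $T>Jq$.

*Proof:* Here $m=S^3$, $S\le u\le n/2$ and $J\le S^3$. Suppose the assertion fails, and divide the run into $J$ periods of $q$ evaluations each.

[Few carriers in each period] Fix $\omega$, a period and a possible initial state. By (4.1), the resulting procedure opens at least $u$ variables with probability at most $2^{-3S}$.

Next fix the shares and offsets as well. When a variable is opened for the first time, reveal whether it is a carrier and, if so, which one. The revealed information determines the run of the procedure. Each of the first $u$ variables opened is thus a carrier with conditional probability at most $m/(n-u)\le2m/n$. Since $um/n\le S$, the probability that at least $11S$ of them are carriers is at most

$$\binom{u}{11S}\Big(\frac{2m}{n}\Big)^{11S}\le\Big(\frac{2e}{11}\Big)^{11S}\le2^{-11S}.$$

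Call the actual run *sparse* if every period opens at most $11S$ different carriers. Summing over periods and states, we find that the run fails to be sparse with probability at most

$$\text{(4.4)}\qquad J\,2^S\,(2^{-3S}+2^{-11S})=o(1).$$

[Choice of two carriers] Choose $k_1\ne k_2$ uniformly from $\{1,\dots,m\}$, independently of the instance and of $\omega$. For a given sparse run, the expected number of periods that open $\pi(k_1)$ or $\pi(k_2)$ is at most $22JS/m\le h/10$. The probability that some period opens both is at most $J(11S/m)^2=o(1)$. By Markov's inequality, the following hold together with probability at least $2/3-1/10-o(1)>1/2$:

1. the output is correct;
2. at most $h$ periods open $\pi(k_1)$ or $\pi(k_2)$;
3. no period opens both.

Fix $\omega$, $\pi$, the offsets, $k_1$, $k_2$ and the shares of all other carriers so that this probability remains greater than $1/2$. The shares $t_{k_1}(\cdot)$ and $t_{k_2}(\cdot)$ are independent of what has been fixed, so they are still independent and uniform. Give them to Alice and Bob.

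[Simulation] Both players know the initial state. From a commonly known state, both simulate the next period until an evaluation opens $\pi(k_1)$ or $\pi(k_2)$. All earlier answers are determined by the fixed data. If there is no such evaluation, both obtain the final state of the period without communication.

Otherwise, the owner of the opened carrier finishes the period alone and sends its final state. If this player meets an evaluation that opens the other player's carrier, the zero string is sent instead. If an $(h+1)$-st message becomes necessary, the protocol stops with output zero.

This protocol has the form required in Lemma 4.3. Whenever conditions 1–3 hold, it outputs $N^*=c'+\mu(\nu_h)$. Hence

$$\tfrac12<\frac1W+h\sqrt{S/W}\le S^{-10}+S^{-7/2},$$

a contradiction. □

**Theorem 4.5.** Fix $0<\varepsilon<1$, and let $n\ge n_0(\varepsilon)$ and $\bar N=2^L\ge n^2$. Then $T(n,\bar N,S)=\Omega(nL)$ for every $S$. If $L\le S\le(1-\varepsilon)nL$, then $T(n,\bar N,S)=\Omega(nL^2/\log S)$.

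*Proof:* Since $D=\Omega(L)$, the first assertion is Lemma 4.1. If $h=0$ in (4.2), then $L/\log S=O(1)$, and the second assertion follows from the first. If $h\ge1$, then $h=\Omega(L/\log S)$, and Lemma 4.2 or Lemma 4.4 gives $T=\Omega(nhD)$. □

The same argument applies to $P$, and to the continuous problem on which Algorithm 3 of [10] relies.

**Corollary 4.6.** Under the same conditions on $n$, $\bar N$ and $S$, both bounds of Theorem 4.5 hold for the following tasks.

(a) Compute the optimal value of $P$, where $N\le\bar N$ is given in place of $R$ and the $f_i$ are as in Section 2.

(b) Compute, with error less than $1/2$, the optimal value of $Q$ with real variables. Here the functions are real valued, piecewise linear, convex and nondecreasing, the optimal value is at most $\bar N$, and evaluations at real points are allowed.

*Proof:* For (a), replace the segment in (3.2) by one of width $2\Delta$ and rise $1+\sigma/(2\Delta)$. The windows remain convex, have slopes in $(0,1]$, and end at $(\Lambda,\ell)$. Property (3.5) and Lemma 3.3 are unchanged.

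Put $N=\Lambda\sum_i r_i+n\Lambda/2\le\bar N$. For the functions $g_i$, the optimal value of $P$ is $n\ell/2+Z/(2\Delta)$. For the functions $f_i$ of (3.3), it is $\bar N^4$ times this number, plus an error in $[-n,\bar N^2]$. Since $\bar N^4/(2\Delta)\ge\bar N^3$, the optimal value determines $Z$. By (3.4), $-Z$ has the form that Lemma 3.2 gives for $N^*$.

The only new feature is that the algorithm reads $N$, which depends only on the offsets and has at most $2^L$ values. Wherever we fixed a deterministic procedure, we now also fix the value supplied as $N$, and sum over these values. This multiplies the bound from (4.1) in Lemma 4.1, and the bounds (4.3) and (4.4), by $2^L$. All three remain $o(1)$. In all other steps the offsets, and hence $N$, are fixed.

For (b), use the original functions $g_i$ with budget $n\ell/2$. The proof of Lemma 3.2 shows that the optimal value is the integer $N^*$. No later step used the integrality of an evaluation point. □

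## 5. Algorithm A

In this section $CL\le S\le nL$. For an integer $\lambda$, let $x_i(\lambda)$ be the number of increments of $f_i$ that are less than $\lambda$, and put

$$F(\lambda)=\sum_{i=1}^n f_i(x_i(\lambda)).$$

As in [10], $n$ binary searches compute $F(\lambda)$ with $O(nL)$ evaluations and $O(L)$ bits. We maintain integers $1\le\alpha<\beta$ with $F(\alpha)\le R<F(\beta)$. When $\beta=\alpha+1$, Proposition 2.2 gives

$$\text{(5.1)}\qquad N^*=\sum_i x_i(\alpha)+\Big\lfloor\frac{R-F(\alpha)}{\alpha}\Big\rfloor .$$

Bisection of $[\alpha,\beta]$ would use $O(nL^2)$ evaluations. To gain a factor $\log S$, we estimate $F$ at many points from one random sample, in the spirit of the selection algorithms of [5, 13]. Put

$$K=\max\{8,\lfloor S^{1/4}\rfloor\},\qquad q=2K^3,\qquad \rho=\lceil\log(4K)\rceil,$$

$$G_i=f_i(x_i(\beta))-f_i(x_i(\alpha)),\qquad G=\sum_iG_i=F(\beta)-F(\alpha).$$

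Cut $[x_i(\alpha),x_i(\beta)]$ into *pieces* at the points $x_i(\beta)-y$, where $y$ runs over the nonnegative integers whose binary expansion has only zeros after its first $\rho$ digits. There are $O(KL)$ pieces for each $i$, and the cut points can be computed from their indices without evaluations. A piece $[x,x']$ has *weight* $f_i(x')-f_i(x)$ and *label* $d_i(x)$.

Arrange all pieces in order of $i$ and then of position. Assign the integers $1,\dots,G$ to them consecutively, each piece receiving as many integers as its weight.

**Algorithm A**

*Step 1* [Initialization]: Set $\alpha\leftarrow1$ and $\beta\leftarrow\bar N^7+1$.

*Step 2*: If $\beta=\alpha+1$, output (5.1) and stop. Otherwise compute $F(\alpha)$ and $G$, and let $\lambda_j=\alpha+\lfloor j(\beta-\alpha)/K\rfloor$ for $0\le j\le K$.

*Step 3* [Sampling]: For $t=1,\dots,q$, draw $Y_t$ independently and uniformly from $\{(t-1)G+1,\dots,tG\}$, and find the piece that received $\lceil Y_t/q\rceil$. Let $c_j$ be the number of samples with label less than $\lambda_j$, and let $\hat F_j=F(\alpha)+c_jG/q$.

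*Step 4* [New interval]: Let $j^-$ be the largest $j$ such that $j=0$ or $\hat F_j\le R-G/K$. Let $j^+$ be the smallest $j$ such that $j=K$ or $\hat F_j>R+G/K$. For each of the values $\lambda=\lambda_j$ with $j\in\{j^-,j^-+1,j^+-1,j^+\}$, compute $F(\lambda)$ exactly. Set $\alpha\leftarrow\max\{\alpha,\lambda\}$ if $F(\lambda)\le R$, and $\beta\leftarrow\min\{\beta,\lambda\}$ otherwise. Return to Step 2.

The estimates $\hat F_0$ and $\hat F_K$ are exact. Hence $j^-<K$ and $j^+>0$, and Step 4 is well defined.

**Lemma 5.1.** In each execution of Step 3, with probability at least $1/2$,

$$\text{(5.2)}\qquad |\hat F_j-F(\lambda_j)|\le G/K\quad\text{for all } j .$$

*Proof:* Consider a piece of $f_i$ of length greater than 1, with right end $x_i(\beta)-y$. Its length is at most $2^{1-\rho}y$. By convexity, each of its increments is at most $G_i/y$. Its weight is therefore at most $G_i/(2K)$.

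For each $i$, at most one piece contains both an increment less than $\lambda_j$ and one that is not. So the total weight of the pieces with label less than $\lambda_j$ is within $G/(2K)$ of $F(\lambda_j)-F(\alpha)$.

This total weight is the expectation of $c_jG/q$, because each integer in $[1,G]$ is sampled $q/G$ times on average. Also, $c_j$ is a sum of $q$ independent indicators and has variance at most $q/4$. By Chebyshev's inequality, it deviates from its mean by more than $q/(2K)$ with probability at most $K^2/q=1/(2K)$. Summing over $1\le j<K$ proves the lemma. □

**Theorem 5.2.** Let $n\ge2$ and $CL\le S\le nL$, where $C$ is a sufficiently large absolute constant. On every admissible instance, Algorithm A finds $N^*$ with $S$ bits and an expected number $O(nL^2/\log S)$ of evaluations. Hence $T(n,\bar N,S)=O(nL^2/\log S)$.

*Proof:* [Correctness] Initially $F(1)=\sum_if_i(0)\le R$. Also $F(\bar N^7+1)=\sum_if_i(\bar N)>R$, since $N^*<n\bar N$. Step 4 preserves $F(\alpha)\le R<F(\beta)$ whatever the samples are. The output is therefore correct.

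[Number of evaluations] Suppose that (5.2) holds in a round. Then $F(\lambda_{j^-})\le R<F(\lambda_{j^+})$. If $F(\lambda_{j^-+1})>R$ or $F(\lambda_{j^+-1})\le R$, the new interval has length at most $\lceil(\beta-\alpha)/K\rceil$. Otherwise it is contained in $[\lambda_{j^-+1},\lambda_{j^+-1}]$. The choice of $j^\pm$ and (5.2) then give

$$F(\lambda_{j^-+1})>R-2G/K,\qquad F(\lambda_{j^+-1})\le R+2G/K,$$

so the new value of $G$ is less than $4G/K$.

Both $\beta-\alpha$ and $G$ are positive integers that start at no more than $\bar N^8$ and never increase. By Lemma 5.1, the expected number of rounds is $O(L/\log K)=O(L/\log S)$.

The sample points are generated in nondecreasing order, so one sweep through $i=1,\dots,n$ handles all of them. Within the current function, a sample is located by binary search over the cut points. A round therefore takes $O(nL+K^3\log(KL))$ evaluations, which is $O(nL)$ because $S\le nL$.

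[Storage] The values $\lambda_j$ and $\hat F_j$ are computed when needed. We store $O(1)$ integers of $O(L)$ bits and $K+1$ counters of $O(\log K)$ bits. These fit in $S$ bits when $C$ is large.

Stopping after three times the bound on the expected number of evaluations gives the last assertion, by Markov's inequality. □

## 6. Algorithm B

For large storage we adapt the scaling idea of [6, 8] to $Q$. The method is standard. We include it to verify that the leading term of its storage is $nL$, as the threshold in Theorem 2.1 requires. Increments are compared in the order of Section 2, and $x^*$ is the solution of Proposition 2.2.

**Algorithm B**

*Step 1*: Set $s\leftarrow\bar N$ and $v_i\leftarrow\bar N$ for all $i$.

*Step 2*: Set $s\leftarrow s/2$. Divide the first $v_i$ increments of each $f_i$ into consecutive groups of size $s$. The *key* of a group is its last increment. Delete groups in decreasing order of keys until the remaining allocation $y$ is feasible.

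*Step 3*: If $s=1$, output $\sum_iy_i$ and stop. Otherwise set $v_i\leftarrow\min\{v_i,y_i+s\}$ for all $i$, and return to Step 2.

**Lemma 6.1.** Before each execution of Step 2, every $v_i$ is a multiple of $s$, and

$$\text{(6.1)}\qquad x^*\le v,\qquad \sum_iv_i\le N^*+ns .$$

After that execution, $x_i^*\le y_i+s-1$ for all $i$, and at most $3n$ groups have been deleted in it.

*Proof:* The divisibility is clear, and (6.1) holds initially. Assume (6.1) before Step 2, and let $s$ now denote the halved value.

If no group of $f_i$ is deleted, then $x_i^*\le v_i=y_i$. Otherwise let $\kappa$ be the key of the last group deleted in the whole step. The allocation just before this deletion is infeasible, and none of its increments comes after $\kappa$. Hence $x^*$ uses only increments that come before $\kappa$. The increment $d_i(y_i+s-1)$ is a deleted key, so it does not come before $\kappa$. Thus $x_i^*\le y_i+s-1$ in both cases.

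It follows that $\sum_iy_i\ge N^*-ns$. Since $\sum_iv_i\le N^*+2ns$, at most $3n$ groups are deleted. Finally, $\sum_iy_i\le N^*$ by feasibility, so Step 3 restores (6.1). □

**Theorem 6.2.** In the model of Section 2, Algorithm B solves every admissible instance deterministically, with $O(nL)$ evaluations and $nL+O(n+L)$ bits. In particular, $T(n,\bar N,S)=O(nL)$ if $n\ge n_0(\varepsilon)$ and $S\ge(1+\varepsilon)nL$.

*Proof:* [Correctness] For $s=1$, Lemma 6.1 gives $x^*\le y$. Since $y$ is feasible, it is optimal.

[Number of evaluations] There are $L$ rounds. In each, the keys form $n$ sorted lists. The $3n$ largest keys, or all keys if there are fewer, can be found with $O(n)$ comparisons ([6]; see also [9, Theorem 4.1]). By Lemma 6.1, they include the keys of all groups to be deleted.

We locate the stopping point among these candidates by repeated halving. Split the undecided groups at their median key, using a linear number of comparisons [2]. Compute the total cost of the upper half, and test whether deleting it, together with the groups already deleted, gives feasibility. If so, continue in the upper half. If not, delete it and continue in the lower half.

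The sizes decrease geometrically, and a key or the cost of a group needs two evaluations. A round therefore uses $O(n)$ comparisons, tests and evaluations.

[Storage] The vector $v$ takes $n(L+1)$ bits. Within a round we record the outcomes of the $O(n)$ comparisons and tests made so far. These determine the current sets of groups, and finally $y$, without further evaluations. In addition we need $O(1)$ integers of $O(L)$ bits. Since $L\ge2\log n$, the total $nL+O(n+L)$ is at most $(1+\varepsilon)nL$ for large $n$. □
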